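# The Block Conjugate Gradient Algorithm with Deletion of Columns

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The block conjugate gradient algorithm loses nothing by dropping a column which depends linearly on the others. We study what happens when a column is dropped, and then forgotten, although it is not dependent. The matrix is symmetric positive definite and the arithmetic is exact. The remaining systems are shown to converge exactly as they would if the algorithm were applied, without loss, to an explicit operator whose spectrum lies within a factor $\tau$ of the eigenvalues of the matrix. Each deletion multiplies $\tau$ by $(1+\sin\varphi)/(1-\sin\varphi)$, where $\varphi$ is the angle between the discarded part of the residual and its direction vector. The condition number in the usual error bound therefore grows by at most $\tau\min(\tau,2)$. For every angle there are ill conditioned problems in which one deletion raises it by nearly $\tau$. We also find the worst possible rate of convergence, attained after deleting an arbitrarily small column, and a rank bound which takes the place of finite termination.

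## 1. INTRODUCTION

The block conjugate gradient algorithm of O'Leary [10] solves $s$ linear systems with a common symmetric positive definite matrix $A$ in one recurrence. The work per iteration grows with the number of columns, so there is good reason to remove a column which is no longer useful. O'Leary observed that a column which has become linearly dependent on the others can be deleted, and that the smaller iteration keeps the properties needed for convergence. A column which one wishes to delete, however, is seldom exactly dependent. It is nearly dependent, or its system has simply been solved accurately enough.

Several ways of handling such columns have been proposed. Feng, Owen, and Perić [4] suggested removing converged systems. Nikishin and Yeremin [9], Birk and Frommer [1], and Ji and Li [6] developed modified algorithms with variable block size, and Dubrulle [3] showed how to avoid deletion altogether. Tichý, Meurant, and Šimonová [17] review these methods and note that the effect of removing vectors in finite precision is not understood. For a single system, Crowder and Wolfe [2] and Powell [13] showed that a nonstandard first direction can replace termination by linear convergence.

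A second line of work interprets a perturbed Lanczos recurrence as an exact recurrence for a larger matrix. Greenbaum [5] and Paige [12] did this for a single vector. Šimonová and Tichý [14], Sinha [15], and Knyazev [7] have treated blocks, the last two with variable block size. These models include rounding errors, which ours does not. They locate the new spectrum within an *additive* distance of the old one, governed by the local errors, and this gives an error bound for linear systems when the distance is less than the smallest eigenvalue of $A$.

Here we ask what the original algorithm does, in exact arithmetic, after deletions which are not assumed to be small in any sense. There are three answers.

(1) The remaining systems converge as if each eigenvalue $\lambda$ had been spread over part of $[\lambda/\tau,\lambda\tau]$. The factor $\tau$ depends only on one computable angle for each deletion. It does not otherwise depend on the condition number, the dimension, or the number of iterations.

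(2) The size of the deleted residual is no guide. Deleting an arbitrarily small column can turn a problem solved in two steps into one which converges, forever, only about twice as fast as the worst case of steepest descent. Nothing slower can occur.

(3) If $\delta$ dimensions are discarded in all, the residual block has rank at most $\delta$ after $n$ steps.

In Sec. 2 we state the algorithm and establish its algebraic properties. In Sec. 3 we construct the equivalent problem, and in Sec. 4 we derive error bounds. Their sharpness is the subject of Sec. 5, and Sec. 6 contains remarks on their use.

The matrix $A$ has dimension $n$, eigenvalues $0<\lambda_1\le\dots\le\lambda_n$, and condition number $\kappa=\lambda_n/\lambda_1$. Subscripts on matrices are iteration numbers. We write $\mathrm{sp}\{R\}$ for the span of the columns of $R$, $N^+$ for the Moore–Penrose inverse, $\|\cdot\|$ for the Euclidean norm, and $\|e\|_A^2=e^TAe$.

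## 2. THE BLOCK CONJUGATE GRADIENT ALGORITHM WITH DELETIONS

We use the Hestenes and Stiefel form of the algorithm [10, Sec. 3], without scaling. Generalized inverses allow for dependent columns which have not been removed.

ALGORITHM B-CGD. Given $X_0$, let $R_0=B-AX_0$ and $P_0=R_0$. For $k=0,1,\dots$, put $N_k=R_k^TR_k$ and compute

$$\tilde X_{k+1}=X_k+P_k\alpha_k,\qquad \tilde R_{k+1}=R_k-AP_k\alpha_k,\qquad \tilde P_{k+1}=\tilde R_{k+1}+P_k\beta_k,$$

where

$$\alpha_k=(P_k^TAP_k)^+N_k,\qquad \beta_k=N_k^+\tilde R_{k+1}^T\tilde R_{k+1}.$$

Then choose a matrix $C_{k+1}$ and set

$$X_{k+1}=\tilde X_{k+1}C_{k+1},\qquad R_{k+1}=\tilde R_{k+1}C_{k+1},\qquad P_{k+1}=\tilde P_{k+1}C_{k+1}.$$

An ordinary step has $C_k=I$, and columns are deleted by omitting columns of $I$, but any $C_k$ is allowed. We call the deletion at step $k$ *exact* if $\mathrm{sp}\{R_k\}=\mathrm{sp}\{\tilde R_k\}$.

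A *system surviving step $k$* is given by a vector $y_k$. For $j<k$ we put $y_j=C_{j+1}y_{j+1}$. Then $X_jy_j$ approximates the solution of $Ax=By_0$, with residual $r_j=R_jy_j$ and error $e_j=A^{-1}r_j$. Every column still present at step $k$ is such a system.

The algorithm, and Lemmas 1 and 2, apply equally to a bounded, invertible, positive definite operator on a real Hilbert space. Let $D_k=P_k-R_k$.

LEMMA 1. *Whatever the matrices $C_k$ are,*

$$D_k^TR_k=0,\qquad D_k^TAP_k=0, \tag{1}$$

$$P_k^T\tilde R_{k+1}=0,\qquad R_k^T\tilde R_{k+1}=0,\qquad P_k^TA\tilde P_{k+1}=0. \tag{2}$$

*The blocks $R_k$ and $P_k$ have the same null space, which $\tilde R_{k+1}$ also annihilates, and*

$$P_k^TAP_k\alpha_k=N_k,\qquad AP_k=(R_k-\tilde R_{k+1})N_k^+P_k^TAP_k. \tag{3}$$

*Proof.* Equation (1) holds for $k=0$. Assume it for $k$. Then $P_k^TR_k=N_k$ and $R_k^TAP_k=P_k^TAP_k$, so $R_k$, $P_k$, $N_k$, and $P_k^TAP_k$ have a common null space, on which $\alpha_k$ and $\tilde R_{k+1}$ vanish. This gives (3), and the first part of (3) gives the first two parts of (2). The second part of (3) now gives $P_k^TA\tilde R_{k+1}=-P_k^TAP_k\beta_k$, which completes (2). Since $D_{k+1}=P_k\beta_kC_{k+1}$, Eq. (2) implies (1) for $k+1$. ■

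In particular, the rank of $R_k$ never increases. Also $e_{j+1}$ has the least $A$-norm in $e_j+\mathrm{sp}\{P_j\}$, and

$$\|e_j\|_A^2-\|e_{j+1}\|_A^2=y_j^TN_j\alpha_jy_j. \tag{4}$$

If all deletions are exact, then (3) gives $\mathrm{sp}\{AP_j\}\subset\mathrm{sp}\{R_j,R_{j+1}\}$, and the usual induction applies [10, Theorem 2]. The blocks $R_0,\dots,R_{k-1}$ are then mutually orthogonal and span $\mathrm{sp}\{R_0,\dots,A^{k-1}R_0\}$, and $e_k$ is optimal over this space. After an inexact deletion only part of the orthogonality remains.

Let $E_k$ be the orthogonal projector onto $\mathrm{sp}\{R_k\}$. Let $\Pi_k$ be the orthogonal projector onto the *discarded space*, the orthogonal complement of $\mathrm{sp}\{R_k\}$ in $\mathrm{sp}\{\tilde R_k\}$. Put $\delta_k=\sum_{j=1}^k\operatorname{rank}\Pi_j$.

THEOREM 1. *For every $k$,*

$$\sum_{j=0}^k\operatorname{rank}R_j\le n+\sum_{j=0}^{k-1}\delta_j .$$

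*Hence $\operatorname{rank}R_k\le\delta_k+n/(k+1)$, and $\operatorname{rank}R_k\le\delta_k$ for $k\ge n$.*

*Proof.* Starting from $\mathcal V_0=\mathcal Z_0=\{0\}$, we construct subspaces with $\dim\mathcal Z_k\le\delta_k$ and

$$\mathrm{sp}\{D_k\}\subset\mathcal V_k,\qquad \mathcal V_k\perp R_k,\qquad A\mathcal V_k\perp P_k,\qquad A\mathcal V_k\subset\mathcal V_k+\mathrm{sp}\{R_k\}+\mathcal Z_k .$$

Given these, let $\mathcal V'$ consist of the $v\in\mathcal V_k$ with $Av\in\mathcal V_k+\mathrm{sp}\{R_k\}$. Its codimension in $\mathcal V_k$ is at most $\delta_k$. Put $\mathcal V_{k+1}=\mathcal V'+\mathrm{sp}\{P_k\}$. This sum is $A$-orthogonal and contains $\mathrm{sp}\{D_{k+1}\}$.

The block $\tilde R_{k+1}=R_k-AP_k\alpha_k$ is orthogonal to $\mathcal V_k$, and by (2) to $R_k$ and $P_k$. It is therefore orthogonal to $\mathcal V_{k+1}$ and to $A\mathcal V'$. With (2), this gives $A\mathcal V_{k+1}\perp\tilde P_{k+1}$. By (3),

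$$A\mathcal V_{k+1}\subset\mathcal V_k+\mathrm{sp}\{R_k,\tilde R_{k+1}\}=\mathcal V_k+\mathrm{sp}\{P_k,\tilde R_{k+1}\}.$$

So we may take for $\mathcal Z_{k+1}$ the sum of the range of $\Pi_{k+1}$ and a complement of $\mathcal V'$ in $\mathcal V_k$.

The first inequality follows from $\dim\mathcal V_{j+1}\ge\dim\mathcal V_j-\delta_j+\operatorname{rank}R_j$ and $\dim\mathcal V_k+\operatorname{rank}R_k\le n$. The others follow because the ranks do not increase and the $\delta_j$ do not decrease. ■

We now define the quantity which governs convergence. The *deletion angle* $\varphi_k$ is the largest angle between $\tilde R_kx$ and $\tilde P_kx$, taken over all $x$ for which $\tilde R_kx$ is a nonzero vector of the discarded space. For an exact deletion we set $\varphi_k=0$. Let

$$\tau_k=\prod_{j=1}^k\frac{1+\sin\varphi_j}{1-\sin\varphi_j}. \tag{5}$$

An inexact deletion lowers the rank, so at most $s$ factors differ from $1$.

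Put $K_0=0$ and

$$\tilde K_k=\tilde R_kN_{k-1}^+P_{k-1}^T,\qquad K_k=E_k\tilde K_k,\qquad L_k=\Pi_k\tilde K_k,\qquad F_k=AP_k(P_k^TAP_k)^+P_k^T .$$

Thus $\tilde K_k=K_k+L_k$, $F_k^2=F_k$, and $F_kA=AF_k^T$.

LEMMA 2.

(a) *The operators $\tilde K_k$, $K_k$, and $L_k$ annihilate $\tilde R_k$, so any product of two of them is zero.*

(b) $\|L_k\|=\tan\varphi_k$.

(c) $K_k^TP_k=D_k$, $\;K_kAP_k=0$, *and* $E_k\tilde K_{k+1}=0$.

(d) $F_k=E_k+K_k-\tilde K_{k+1}$.

*Proof.* Part (a) and the last part of (c) follow from (2). We have $\tilde K_k^T\tilde R_kx=(\tilde P_k-\tilde R_k)x$, and this vector is orthogonal to $\tilde R_kx$. Hence $\tan\varphi_k=\|\tilde K_k^T\Pi_k\|$, which is (b). The same formula gives $\tilde K_k^TR_k=D_k$, so $K_k=R_kN_k^+D_k^T$. The rest of (c) now follows from (1). By (3), $F_k=(R_k-\tilde R_{k+1})N_k^+P_k^T$, and substituting $P_k=R_k+D_k$ in the first term gives (d). ■

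## 3. AN EQUIVALENT PROBLEM WITH EXACT DELETIONS

Let $\mathcal H$ be the space of square summable sequences $(h_i)_{i\in\mathbb Z}$ of $n$-vectors. Matrices act on each entry, and an $n$-vector is identified with a sequence supported at $i=0$. Let $S$ be the shift, $(Sh)_i=h_{i-1}$, and let $\Omega=S-I$. Let $Q$ be the orthogonal projector onto the subspace $\mathcal H_+$ of sequences which vanish for $i<0$. Both $S$ and $Q$ commute with matrices, and $\Omega$ maps $\mathcal H_+$ into itself.

THEOREM 2. *For each $k$ there is an invertible operator $\Gamma$ on $\mathcal H$, with $\|\Gamma\|^2\le\tau_k$ and $\|\Gamma^{-1}\|^2\le\tau_k$, which has the following properties. Apply Algorithm B-CGD to*

$$\hat A=\Gamma A\Gamma^T,$$

*with the initial residual $R_0$ and the same matrices $C_1,\dots,C_k$, and mark the results with hats. Then all $k$ deletions are exact, and for $j\le k$ and every system surviving step $k$,*

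$$\hat R_j^T\hat R_j=R_j^TR_j,\qquad \hat P_j^T\hat A\hat P_j=P_j^TAP_j,\qquad \|\hat e_j\|_{\hat A}=\|e_j\|_A .$$

*The operator $\Gamma$ changes with $k$ only at steps where the original deletion is inexact.*

The proof uses the operators

$$U_j=I+\Omega E_j,\qquad W_j=I-\Omega K_j,\qquad \tilde W_j=I-\Omega\tilde K_j,\qquad Y_j=I+\Omega F_j .$$

Since $\Omega+\Omega^T+\Omega\Omega^T=0$, the operator $U_j$ is orthogonal and $Y_jAY_j^T=A$. By Lemma 2(a), $W_j^{-T}=I+\Omega^TK_j^T$, and similarly for $\tilde W_j$. Lemma 2(c) and (d) give

$$U_j\tilde W_{j+1}=W_jY_j. \tag{6}$$

Writing one step of an iteration as such a refactorization is a device of Moser and Veselov [8].

Let $\Theta_0=I$ and $\Theta_{j+1}=\Theta_jU_j$. Starting from $A_0=A$, define

$$J_j=I+Q\Omega L_j,\qquad \Gamma_j=\Theta_jJ_j\Theta_j^T,\qquad A_j=\Gamma_jA_{j-1}\Gamma_j^T .$$

We shall take $\Gamma=\Gamma_k\cdots\Gamma_1$, and show that the residuals and directions for $\hat A=A_k$ are

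$$\hat R_j=\Theta_jR_j,\qquad \hat P_j=\Theta_j(R_j+S^{-1}D_j).$$

Apart from normalization, the $\hat R_j$ are the stacked vectors used in [7], where they are credited to Chen, building on the work of Paige. The construction of $\hat A$ by congruences is what differs here.

By Lemma 2(c), and because $U_jR_j=SR_j$ and $U_jD_j=D_j$,

$$\hat P_j=\Theta_jW_j^{-T}P_j=\Theta_{j+1}S^{-1}P_j,\qquad\text{and so}\qquad \hat P_{j+1}=\hat R_{j+1}+\hat P_j\beta_jC_{j+1}. \tag{7}$$

LEMMA 3. *For all $h\in\mathcal H_+$,*

$$A_j\Theta_jW_j^{-T}h=\Theta_jW_jAh. \tag{8}$$

*In particular, $A_j\hat P_j=\Theta_jAP_j$.*

*Proof.* The case $j=0$ is trivial. Assume (8) for $j$. The operator $Y_j^{-T}=A^{-1}Y_jA$ maps $\mathcal H_+$ into itself, so (6) gives

$$A_j\Theta_{j+1}\tilde W_{j+1}^{-T}h=A_j\Theta_jW_j^{-T}Y_j^{-T}h=\Theta_jW_jY_jAh=\Theta_{j+1}\tilde W_{j+1}Ah .$$

For $h\in\mathcal H_+$, Lemma 2(a) gives

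$$J_{j+1}^TW_{j+1}^{-T}h=\tilde W_{j+1}^{-T}h,\qquad J_{j+1}\tilde W_{j+1}Ah=W_{j+1}Ah .$$

These three relations and the definition of $A_{j+1}$ yield (8) for $j+1$. For the last statement, apply (8) to the columns of $P_j$ and use $K_jAP_j=0$. ■

The next lemma describes the effect of a later deletion on earlier vectors.

LEMMA 4. *Let $j<m$.*

(a) *The blocks $\hat R_j$ and $\hat P_j$ are orthogonal to $\Theta_m\mathcal H_+$, and $\Gamma_m^T\hat P_j=\hat P_j$.*

(b) *If $v\in\mathrm{sp}\{\hat R_0,\dots,\hat R_{m-1},\Theta_m\tilde R_m\}$, then*

$$\Gamma_mv=v+\Theta_m\Pi_m\tilde R_mN_{m-1}^+\hat P_{m-1}^Tv .$$

*Proof.* (a): We have $\Theta_m^T\hat R_j=U_{m-1}^T\cdots U_{j+1}^TS^{-1}R_j$. No $U_i^T$ raises an index, so $Q\Theta_m^T\hat R_j=0$. By (7), $Q\Theta_m^T\hat P_j=0$ as well. Finally, $J_m^T=I+L_m^T\Omega^TQ$.

(b): Let $h=\Theta_m^Tv$. By (a), $h_i=0$ for $i>0$ and $h_0\in\mathrm{sp}\{\tilde R_m\}$, so $L_mh_0=0$. Hence $Q\Omega L_mh$ is the vector $L_mh_{-1}$ placed at index $0$. By (7), $P_{m-1}^Th_{-1}=\hat P_{m-1}^Tv$, and the formula follows. ■

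*Proof of Theorem 2.* Clearly $\hat R_j^T\hat R_j=N_j$. For $j\le k$, Lemmas 3 and 4(a) and Eq. (1) give

$$\hat P_j^T\hat A\hat P_j=\hat P_j^TA_j\hat P_j=R_j^TAP_j=P_j^TAP_j. \tag{9}$$

We claim that for all $m>j$,

$$A_m\hat P_j\alpha_j=\hat R_j-\Theta_{j+1}E_{j+1}\tilde R_{j+1}. \tag{10}$$

By Lemma 4(a), $A_m\hat P_j=\Gamma_mA_{m-1}\hat P_j$. Since $U_j\tilde R_{j+1}=\tilde R_{j+1}$, Lemma 3 gives

$$A_j\hat P_j\alpha_j=\hat R_j-\Theta_{j+1}\tilde R_{j+1}.$$

The product of $\hat P_j^T$ with this block is $N_j$, by (3) and (9). By Lemma 4(b), applying $\Gamma_{j+1}$ therefore adds $\Theta_{j+1}\Pi_{j+1}\tilde R_{j+1}$, which proves (10) for $m=j+1$. For $m>j+1$, Lemmas 3 and 4(a) give

$$\hat P_{m-1}^TA_{m-1}\hat P_j=(\Theta_{m-1}AP_{m-1})^T\hat P_j=0 .$$

So, by induction and Lemma 4(b), $\Gamma_m$ leaves the right side of (10) unchanged. This proves the claim.

Suppose the algorithm for $\hat A$ has reached $\hat R_j$ and $\hat P_j$, with $j<k$. By (9) it computes the same $\alpha_j$. By (10) its next residual, before deletion, is $\Theta_{j+1}E_{j+1}\tilde R_{j+1}$. Multiplication by $C_{j+1}$ gives $\hat R_{j+1}$, which has the same span, so the deletion is exact. Moreover

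$$\hat\beta_jC_{j+1}=N_j^+\tilde R_{j+1}^TE_{j+1}\tilde R_{j+1}C_{j+1}=\beta_jC_{j+1},$$

so by (7) the next direction is $\hat P_{j+1}$.

Next apply (8) with $j=k$ to the columns of $A^{-1}R_k$. Since $W_kR_k=R_k$, we find $\hat A^{-1}\hat R_k=\Theta_kW_k^{-T}A^{-1}R_k$, and hence

$$\hat R_k^T\hat A^{-1}\hat R_k=R_k^TA^{-1}R_k .$$

The error norms thus agree at step $k$. By (4), applied to both iterations, they agree at all earlier steps.

It remains to bound $\Gamma$. The operator $Z=Q\Omega L_j$ satisfies $Z^2=0$ and $\|Z\|\le2\tan\varphi_j$, and $J_j^{\pm1}=I\pm Z$. Splitting $\mathcal H$ into the null space of $Z$ and its orthogonal complement, we obtain

$$\|J_j^{\pm1}\|\le\left\|\begin{pmatrix}1&2\tan\varphi_j\\0&1\end{pmatrix}\right\|=\sec\varphi_j+\tan\varphi_j .$$

The square of this number is the $j$th factor in (5). For an exact deletion, $L_j=0$ and $\Gamma_j=I$. ■

## 4. CONVERGENCE ANALYSIS

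In the equivalent problem the errors are optimal over the block Krylov space of all $s$ original columns. Polynomial error bounds therefore apply, once the spectrum of $\hat A$ has been located.

THEOREM 3. *Let $\tau=\tau_k$, and let*

$$\Sigma=\bigcup_{i=1}^n\big[\lambda_i/\tau,\ \min(\tau\lambda_i,\,2\lambda_n)\big].$$

*For every system surviving step $k$, and every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$,*

$$\|e_k\|_A\le\max_{x\in\Sigma}|\pi(x)|\;\|e_0\|_A. \tag{11}$$

*In particular,*

$$\|e_k\|_A\le2\left(\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1}\right)^k\|e_0\|_A,\qquad\hat\kappa=\tau\min(\tau,2)\,\kappa. \tag{12}$$

*Proof.* We may take $C_j=I$ for $j>k$, so that Theorem 2 holds at all later steps with the same $\hat A$. Write

$$\hat A-xI=\Gamma(A-xG)\Gamma^T,\qquad G=(\Gamma^T\Gamma)^{-1}.$$

The spectrum of $G$ lies in $[1/\tau,\tau]$. Let $x>0$ belong to none of the intervals $[\lambda_i/\tau,\tau\lambda_i]$. Then $\mathcal H$ is the orthogonal sum of two invariant subspaces of $A$, belonging to the eigenvalues $\lambda_i>x\tau$ and $\lambda_i<x/\tau$. The operator $A-xG$ is uniformly positive definite on the first and uniformly negative definite on the second. Its Schur complement on the second is then uniformly negative definite, so it is invertible. Thus $x$ is not in the spectrum of $\hat A$.

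The closed span $\mathcal K$ of all the $\hat R_j$ is invariant under $\hat A$ and contains $\hat e_0$. On it, $\hat A$ is block tridiagonal with respect to the orthogonal blocks $\hat R_j$. By (7), (9), and the conjugacy of consecutive directions in both iterations, $\hat R_j^T\hat A\hat R_j=R_j^TAR_j$. Split $v\in\mathcal K$ into its parts $v'$ and $v''$ in the even and odd blocks. Then

$$v^T\hat Av\le2v'^T\hat Av'+2v''^T\hat Av''\le2\lambda_n\|v\|^2 .$$

The spectrum of $\hat A$ on $\mathcal K$ therefore lies in $\Sigma$.

All deletions for $\hat A$ are exact, so $\|\hat e_k\|_{\hat A}\le\|\pi(\hat A)\hat e_0\|_{\hat A}$. With Theorem 2, this gives (11). The Chebyshev polynomial for the smallest interval containing $\Sigma$ gives (12). ■

When the angles are large, the following bound may be better. Its constant also occurs in Ovtchinnikov's analysis of conjugate gradient eigenvalue iterations [11]. Let

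$$q=\frac{\kappa-1}{\kappa+1},\qquad \rho=\frac{q^2}{2-q^2}.$$

THEOREM 4. *Whatever deletions are made, every system surviving step $k+1$, where $k\ge1$, satisfies*

$$\|e_{k+1}\|_A\le\rho\,\|e_{k-1}\|_A .$$

*Proof.* We may assume $r_k\ne0$. Let $p=P_ky_k$ and $d=D_ky_k=P_{k-1}\beta_{k-1}y_{k-1}$. Lemma 1 gives

$$p^Tr_k=d^Tr_{k-1}=\|r_k\|^2,\qquad r_k^TAr_k=p^TAp+d^TAd .$$

Let $\ell_j=\|e_j\|_A^2-\|e_{j+1}\|_A^2$. Comparison with line searches along $p$ and $d$ shows that $\ell_k\ge\|r_k\|^4/p^TAp$ and $\ell_{k-1}\ge\|r_k\|^4/d^TAd$. By the Kantorovich inequality,

$$\frac1{\ell_k}+\frac1{\ell_{k-1}}\le\frac{r_k^TAr_k}{\|r_k\|^4}\le\frac1{(1-q^2)\|e_k\|_A^2}.$$

Put $a=\|e_{k+1}\|_A^2/\|e_k\|_A^2$ and $b=\|e_k\|_A^2/\|e_{k-1}\|_A^2$. Then

$$\frac2{1-\sqrt{ab}}\le\frac1{1-a}+\frac1{1-b}\le1+\frac1{1-q^2},$$

where the first inequality follows by expanding in geometric series. Hence $\sqrt{ab}\le\rho$. ■

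## 5. SHARPNESS OF THE BOUNDS

Without deletions, the block algorithm is never slower than the conjugate gradient algorithm applied to one column [10, Sec. 4]. One deletion can destroy this property.

THEOREM 5. *For every $\kappa>1$ there is a matrix of dimension $4$, with condition number $\kappa$ and two distinct eigenvalues, and there are two right hand sides, the second as small as we please, such that deleting the second column at step $1$ gives*

$$\|e_{k+1}\|_A=\sqrt\rho\;\|e_k\|_A\ne0,\qquad k\ge1,$$

*for the first system. Without the deletion, both systems are solved in two steps.*

*Proof.* Let $a=\sqrt\rho$ and $b=\sqrt{q^2-\rho}$. Let $u_1,\dots,u_4$ be the coordinate vectors, and take $X_0=0$, any $\varepsilon\ne0$, and

$$A=\begin{pmatrix}1+a&b\\b&1-a\end{pmatrix}\oplus\begin{pmatrix}1-a&b\\b&1+a\end{pmatrix},\qquad B=\left(-\frac{(1+a)u_1+(1-a)u_3}{b},\ \ \varepsilon u_3\right).$$

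The matrix $Z=I-A$ satisfies $Z^2=q^2I$. The eigenvalues of $A$ are $1\pm q$, which gives the last statement.

The first step minimizes over $\mathrm{sp}\{u_1,u_3\}$, and for the first column it produces

$$r_1=u_2+u_4,\qquad p_1=r_1-\frac{b\,u_1}{1+a}-\frac{b\,u_3}{1-a}.$$

After the deletion we find $\alpha_1=(1-\rho)/(1-q^2)=1+\rho$ and $r_2=a(u_2-u_4)$. Thus the following hold for $k=2$:

$$\alpha_{k-1}=1+\rho,\qquad r_k^TZr_{k-1}=\|r_k\|^2=\rho\|r_{k-1}\|^2,\qquad r_{k-1}^TZr_{k-1}=r_k^TZr_k=0. \tag{13}$$

Assume (13) for $k$. For a single column, Lemma 1 gives

$$\frac{r_k^TAr_k}{\|r_k\|^2}=\frac1{\alpha_k}+\frac{\beta_{k-1}}{\alpha_{k-1}}. \tag{14}$$

The left side is $1$ and $\beta_{k-1}=\rho$. Hence $\alpha_k=1+\rho$ and

$$r_{k+1}=(1+\rho)Zr_k-\rho\,r_{k-1}.$$

Using $(1+\rho)q^2=2\rho$ and $r_k^Tr_{k-1}=0$, we obtain $\|r_{k+1}\|^2=r_{k+1}^TZr_k=\rho\|r_k\|^2$ and $r_{k+1}^TZr_{k+1}=0$. So (13) holds for all $k\ge2$.

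Finally, $A^{-1}=(I+Z)/(1-q^2)$, so $\|e_k\|_A^2=\|r_k\|^2/(1-q^2)$ for $k\ge1$. ■

Thus Theorem 4 is sharp. For large $\kappa$ we have $\sqrt\rho\approx1-4/\kappa$, so the number of iterations is of order $\kappa$ rather than $\sqrt\kappa$. The result is the same if the second right hand side is the first plus $\varepsilon u_3$, in which case the two residuals are nearly dependent.

Next we show that, for every angle, the dependence on $\tau$ in (12) is real. This requires a lemma on the iteration with one remaining column.

LEMMA 5. *Let $A$ be a symmetric operator with spectrum in $[1,\kappa]$. Suppose that from step $1$ on a single column $r_j,p_j$ remains, with $\|r_1\|=1$ and $C_j=1$ for $j>1$. Put $d=p_1-r_1$, $g=-Ad$, and $\gamma=d^TAd$. There are a compactly supported probability measure $\mu$, and polynomials $\pi_j$ of degree at most $j$ with $\pi_j(0)=1$, such that $\|r_{j+1}\|^2=\int\pi_j^2\,d\mu$. For nonreal $z$, the function $m=\int(x-z)^{-1}d\mu(x)$ satisfies*

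$$(r_1+mg)^T(A-z)^{-1}(r_1+mg)=m+\gamma m^2, \tag{15}$$

*where the transpose involves no complex conjugation.*

*Proof.* Let $v_j=(-1)^{j-1}r_j/\|r_j\|$ and $b_j=\sqrt{\beta_j}/\alpha_j$. Let $a_1=1/\alpha_1$, and let $a_j$ be the number in (14) for $j\ge2$. Eliminating the directions gives

$$Av_1=g+a_1v_1+b_1v_2,\qquad Av_j=b_{j-1}v_{j-1}+a_jv_j+b_jv_{j+1}\quad(j\ge2).$$

Let $T$ be the symmetric tridiagonal matrix with entries $a_j$ and $b_j$. It is finite if the iteration terminates, and its entries are at most $\kappa$ by (14) and (1). Let $\mu$ be its spectral measure for the first coordinate vector $u_1$. The vectors $(-1)^{j-1}\|r_j\|u_j$ satisfy the conjugate gradient recurrences for $T$ with parameters $\alpha_j,\beta_j$ and first direction $u_1$. This gives the polynomials $\pi_j$.

Let $\xi=(T-z)^{-1}u_1$, so that $\xi_1=m$. Put $h_0=-(r_1+mg)$ and $h_j=b_j(\xi_jv_{j+1}-\xi_{j+1}v_j)$. The recurrences give $h_j-h_{j-1}=\xi_j(A-z)v_j$ for $j\ge1$. Therefore

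$$h_j^T(A-z)^{-1}h_j-h_{j-1}^T(A-z)^{-1}h_{j-1}=\xi_jv_j^T(h_j+h_{j-1}).$$

Consecutive $v_j$ are orthonormal and $v_1^Tg=\gamma$. The right side is thus $b_{j-1}\xi_{j-1}\xi_j-b_j\xi_j\xi_{j+1}$ for $j\ge2$, and $-m-\gamma m^2-b_1\xi_1\xi_2$ for $j=1$. Summing over $j$ gives (15), since either $\xi_j\to0$ or the last $b_j$ is zero. ■

THEOREM 6. *Let $0<\varphi<\pi/2$ and $1<\tau'<(1+\sin\varphi)/(1-\sin\varphi)$. For every sufficiently large $\kappa$ there are a symmetric operator $A$ on a Hilbert space, with spectrum $[1,\kappa]$, and two right hand sides, such that deleting the second column at step $1$ gives $\varphi_1\le\varphi$ and*

$$\liminf_{k\to\infty}\|r_k\|^{1/k}>\frac{\sqrt{\tau'\kappa}-1}{\sqrt{\tau'\kappa}+1}.$$

*Consequently, for matrices and one deletion of angle at most $\varphi$, the bound (12) is false with $\tau'\kappa$ in place of $\hat\kappa$, whatever constant independent of $n$ replaces $2$.*

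*Proof.* Fix $c$ with $0<c<\tan\varphi$ and $(c+\sqrt{1+c^2})^2>\tau'$. Put $\eta=1/\kappa$. Let the measure $\nu$ have mass $1-\eta$ at the point $1$ and mass $\eta$ spread uniformly over $[1,\kappa]$. On $L^2(\nu)\oplus\mathbb R^2$ let

$$A=(\text{multiplication by }x)\oplus\begin{pmatrix}1+\eta&\eta\\\eta&1+\eta\end{pmatrix}.$$

Let $w_1$ be the constant function $1$, and let $f_1=(x-\bar x)/\sigma$, where $\bar x$ and $\sigma^2$ are the mean and variance of $\nu$. Let $w_2,f_2$ be the coordinate vectors of $\mathbb R^2$. If $\mathrm{sp}\{R_0\}=\mathrm{sp}\{w_1,w_2\}$, the first step acts separately on the two summands. It gives $\mathrm{sp}\{\tilde R_1\}=\mathrm{sp}\{f_1,f_2\}$ and

$$\tilde K_1=-c_1f_1w_1^T-c_2f_2w_2^T,\qquad c_1=\sigma/\bar x,\qquad c_2=\eta/(1+\eta).$$

As $\kappa\to\infty$ we have $\bar x\to3/2$ and $\sigma^2\sim\kappa/3$, so $c_1\to\infty$ and $c_2\to0$. Define $\theta\in(0,\pi/2)$ by $\sin\theta=c/c_1$. Choose the first right hand side so that $r_1=f_1\cos\theta-f_2\sin\theta$, and the second so as to complete $\mathrm{sp}\{R_0\}$. The discarded space is spanned by $f_1\sin\theta+f_2\cos\theta$.

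Let $\chi$ be the normalized indicator function of the point $1$. Since $\|w_1-\chi\|\to0$,

$$\|L_1+cf_2\chi^T\|\to0. \tag{16}$$

In particular, $\varphi_1\le\varphi$ for large $\kappa$.

In the notation of Lemma 5 we have $K_1=r_1d^T$. Consider

$$A'=(I+2K_1)A(I+2K_1)^T=A-2r_1g^T-2gr_1^T+4\gamma r_1r_1^T ,$$

and let $\lambda'>0$ be the bottom of its spectrum. Let $U=I-2E_0$. Lemma 2 gives $U(I+2\tilde K_1)=I-2F_0$, and hence $(I+2\tilde K_1)A(I+2\tilde K_1)^T=UAU$. Also $I+2K_1=(I-2L_1)(I+2\tilde K_1)$ and $UL_1=L_1=-L_1U$. Therefore

$$U(A')^{-1}U=(I-2L_1)^TA^{-1}(I-2L_1).$$

The operator $A^{-1}$ is at least $(1+2\eta)^{-1}$ times the projector onto $\mathrm{sp}\{\chi,f_2\}$, and on this plane $I+2cf_2\chi^T$ has norm $c+\sqrt{1+c^2}$. By (16), $\lambda'<1/\tau'$ for large $\kappa$. Fix such a $\kappa$.

We show that $\mu$ has positive density almost everywhere on $[\lambda',\kappa]$. For almost every $x$, the function $m$ has a finite nontangential limit $m(x)$, and the density is a positive multiple of $\operatorname{Im}m(x)$. So we must show that $m(x)$ is not real.

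First let $\lambda'<x<1$, and write $\langle u,v\rangle=u^T(A-x)^{-1}v$. Then (15) is a quadratic equation with real coefficients and discriminant

$$\Delta=(1-2\langle r_1,g\rangle)^2-4\langle r_1,r_1\rangle(\langle g,g\rangle-\gamma).$$

Expanding a determinant of order two shows that $\Delta$ is the determinant of

$$(A-x)^{-1/2}(A'-x)(A-x)^{-1/2},$$

which differs from $I$ by an operator of rank at most two. This operator has a negative eigenvalue, since $x>\lambda'$. It has only one eigenvalue below $1$, since the quadratic form of $A'-A$ vanishes on the vectors orthogonal to $r_1$. Thus $\Delta<0$, and $m(x)$ is not real.

Now suppose that $m(x)$ were real on a subset of $(1,\kappa)$ of positive measure. The components of $r_1$ and $g$ in $L^2(\nu)$ are real polynomials $r_1(x)$ and $g(x)=c_1x\cos\theta$. Taking imaginary parts of the boundary values in (15) gives $r_1(x)+m(x)g(x)=0$ almost everywhere on that subset. An analytic function in the upper half plane whose nontangential limits vanish on a set of positive measure is zero, by the Luzin–Privalov theorem. So $m$ would be a real rational function, contrary to the preceding paragraph.

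We now use the Erdős–Turán theorem in the following form [16, Chaps. 3 and 4]. If $\mu$ has positive density almost everywhere on a compact interval, and the $\pi_j$ are nonzero polynomials of degree at most $j$, then

$$\limsup_{j\to\infty}\left(\frac{\max|\pi_j|}{\|\pi_j\|_{L^2(\mu)}}\right)^{1/j}\le1,$$

where the maximum is over that interval. Since $\pi_j(0)=1$, the extremal property of the Chebyshev polynomials gives

$$\max_{[\lambda',\kappa]}|\pi_j|\ge\left(\frac{\sqrt{\kappa/\lambda'}-1}{\sqrt{\kappa/\lambda'}+1}\right)^j .$$

As $\kappa/\lambda'>\tau'\kappa$, the first assertion follows.

For the second, compress $A$ to $\mathrm{sp}\{R_0,\dots,A^kR_0\}$. This gives a matrix with eigenvalues in $[1,\kappa]$ for which the residuals through step $k$ are unchanged. For it, $\|e_k\|_A/\|e_0\|_A\ge\|r_k\|/(\sqrt\kappa\,\|r_0\|)$. Now let $k$ grow. ■

## 6. REMARKS AND CONCLUSIONS

We have shown that the effect of a deletion is controlled by an angle. In the bound (12), deletions multiply the number of iterations by at most about $\min(\tau,\sqrt{2\tau})$. By Theorem 6, one deletion can multiply it by nearly $\sqrt\tau$.

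The angle can be found before the deletion is made, without further operations on $n$-vectors. By (2), the small matrices $P_k^TP_k$ satisfy

$$P_k^TP_k=N_k+(\beta_{k-1}C_k)^T(P_{k-1}^TP_{k-1})\,\beta_{k-1}C_k .$$

If $\tilde R_k$ has full rank and column $i$ is to be deleted, let $x$ be column $i$ of $(\tilde R_k^T\tilde R_k)^{-1}$. Then

$$\tan^2\varphi_k=\frac{x^T\beta_{k-1}^T(P_{k-1}^TP_{k-1})\beta_{k-1}x}{x^T\tilde R_k^T\tilde R_kx}.$$

Since $\tau_k\le\exp(2\sum_j\tan\varphi_j)$, a fixed allowance for the sum of the tangents preserves the $\sqrt\kappa$ iteration bound up to a constant factor. No knowledge of the eigenvalues is needed. With a positive definite preconditioner $M$, the same statements hold for $M^{1/2}AM^{1/2}$.

A test for loss of rank is safe if it measures the loss in a single step. By (1) we have $\|P_jx\|^2\le\kappa\|R_jx\|^2$, so Lemma 2(b) gives

$$\tan\varphi_k\le\sqrt\kappa\;\big\|\Pi_k\tilde R_k(N_{k-1}^+)^{1/2}\big\| .$$

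The last factor is the size of the discarded part when the previous residual block is orthonormalized. A tolerance of order $\kappa^{-1/2}$ on it therefore keeps $\tan\varphi_k$ bounded. By Theorem 5, no positive tolerance on the unnormalized residuals preserves the $\sqrt\kappa$ bound.

Several questions remain. We have not considered rounding errors, or variants such as that of [6], which drop directions while keeping all the residuals. We have not determined the best factor between $\tau$ and $\tau\min(\tau,2)$ in (12). Finally, Theorem 2 preserves optimality over the whole block Krylov space, while Theorem 3 uses only scalar polynomials. We have not obtained an analogue of O'Leary's bound in terms of $\lambda_n/\lambda_s$, whose proof does not apply directly because an isolated eigenvalue of $A$ may become an interval in the spectrum of $\hat A$.
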